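# UNIFORM CONVERGENCE OF A MULTILEVEL QUANTIZATION SCHEME BY COMPARISON WITH THE CONSTANT DENSITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Du and Emelianenko stated that their multilevel scheme for one-dimensional centroidal Voronoi tessellations converges uniformly in the number $k$ of generators, for small smooth perturbations $1+\epsilon g$ of the constant density. We give a short proof that needs no convexity: one cycle is close to a product of orthogonal projections. Under their two conditions on the space decomposition, we obtain their contraction factor from every ordered initial configuration when $|\epsilon|J\sqrt{k}$ is small, where $J$ is the number of levels. For $J=O(\log k)$ this contains their range, in which $k|\epsilon|$ is small. We define the corrections and the error through the preconditioned gradient on which their analysis is based. Some such amendment is necessary: we show that minimizing the squared Euclidean residual, as their algorithm literally prescribes, does not converge uniformly even for the constant density.

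**Key words.** Optimal quantization, centroidal Voronoi tessellation, subspace correction, uniform convergence

## 1. Introduction

A quantizer replaces each point of a domain by the nearest of finitely many generators $z_1,\dots,z_k$. Its mean square error with respect to a density $\rho$ is the distortion $\mathcal H(z)$. If the Voronoi cell of $z_m$ has mass $R_m$ and centroid $T_m(z)$, then $\partial\mathcal H/\partial z_m=2R_m(z_m-T_m(z))$. Optimal quantizers are therefore *centroidal Voronoi tessellations* (CVTs), that is, solutions of $z=T(z)$. Their theory and applications are surveyed in [6].

Lloyd's iteration $z\mapsto T(z)$ [8] slows down as $k$ grows, and several multilevel methods have been designed to avoid this [4, 5, 7]. Du and Emelianenko [5] precondition the gradient by $R=\operatorname{diag}(R_m^{-1})$ and apply successive subspace corrections. Their main result [5, Theorem 3.4] concerns $\rho=1+\epsilon g$ on an interval, with $g$ smooth and, as their proof specifies, $\epsilon=O(1/k)$. It asserts uniform convergence, with the energy error satisfying

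$$d_n\le r\,d_{n-1},\qquad r=\frac{C}{1+C},\qquad C=\frac{C_1^2C_2^2L}{K^3}.\tag{1.1}$$

Here $K,L$ are convexity and continuity constants, and $C_1,C_2$ describe the decomposition.

The proof in [5] establishes convexity, continuity and a strengthened Cauchy–Schwarz inequality for the nonlinear problem, and then follows Tai and Xu [11]. The shortest version of this last step that we know is due to Chen, Hu and Wise [3, §3]; it still takes the convexity of an energy as input. Sharp factors are known for linear problems [12] and for composite quadratic ones [9].

The statement in [5] needs an amendment. The energy is defined there as $\tilde{\mathcal H}=|R\nabla\mathcal H|^2$, with the Euclidean norm, but every estimate is computed from the formula $\tilde{\mathcal H}'=R\nabla\mathcal H$. These two descriptions are incompatible, and we treat both.

- For the scheme defined by $R\nabla\mathcal H$, which is the one analyzed in [5], Theorem 3.3 proves uniform convergence and (1.1). It assumes the two conditions of [5] on the decomposition, $g\in C^2$, and $|\epsilon|J\sqrt{k}$ small.
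- For the minimization of any functional satisfying the convexity and decomposition hypotheses of [5], Proposition 4.1 proves (1.1). For $|R\nabla\mathcal H|^2$, however, uniformity is false (Example 4.2).

The arguments of [3, 11] do not apply to the first scheme, because $R\nabla\mathcal H$ is in general not a gradient (Example 4.3). Our proof needs less than they do. For $\rho=1$ a cycle is a product of orthogonal projections, which Pythagoras' theorem controls. A centroid differs from the midpoint of its cell by $\epsilon h^2$ times a bounded Lipschitz function, where $h$ is the cell length, and this keeps the nonlinear cycle close to the linear one. One estimate, based at the solution, thus replaces the convexity theory.

The estimate for products of projections is classical [2]. Comparison with a linear symmetric cycle is also an established idea, used for nonsymmetric problems in [1] and, through linearization, for nonlinear ones in [10]. Our contribution is the centroid estimate that makes this comparison work from every ordered initial configuration.

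Section 2 describes the algorithm and section 3 proves the theorem. Section 4 treats the minimization form, and section 5 concludes. No result of [5] is used.

## 2. The nonlinear multilevel algorithm

Put $N=k+1$. As in [5, §3.1], the end points act as fixed generators, and the admissible configurations form the set

$$\mathbf W=\{z:\ 0=z_0\le z_1\le\dots\le z_N=1\}.$$

Errors and corrections lie in $X=\{x\in\mathbb R^{N+1}:x_0=x_N=0\}$. We write

$$(x,y)=\sum_{m=1}^k x_my_m,\qquad \langle x,y\rangle=\sum_{m=1}^N(x_m-x_{m-1})(y_m-y_{m-1}),$$

with norms $|\cdot|$ and $\|\cdot\|$, respectively. Then

$$\|x\|_\infty\le\tfrac12\sqrt N\,\|x\|\quad(x\in X),\qquad \|z-w\|\le\sqrt2\quad(z,w\in\mathbf W).\tag{2.1}$$

The first bound follows from $2|x_m|\le\sum_j|x_j-x_{j-1}|$. The second holds because the gaps of a point of $\mathbf W$ are nonnegative and sum to one.

Let $\rho=1+\epsilon g$ with $g\in C^2[0,1]$. Intermediate iterates may leave $\mathbf W$, so we fix an extension of $g$ to $\mathbb R$ with $g,g',g''$ bounded. The cell of $z_m$ has midpoint $c_m=(z_{m-1}+2z_m+z_{m+1})/4$ and length $h_m=(z_{m+1}-z_{m-1})/2$. Its centroid is $T_m=c_m+q_m$, where

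$$q_m(z)=q(c_m,h_m),\qquad q(c,h)=h\,\frac{\int_{-1/2}^{1/2}t\,\rho(c+th)\,dt}{\int_{-1/2}^{1/2}\rho(c+th)\,dt}.$$

This formula also defines $T$ at unordered configurations. We work with $G(z)=4(z-T(z))$, which equals $2R\nabla\mathcal H(z)$. Since $G_m=2z_m-z_{m-1}-z_{m+1}-4q_m$, summation by parts gives

$$(G(z),y)=\langle z,y\rangle-4\sum_{m=1}^k q_m(z)\,y_m,\qquad y\in X.\tag{2.2}$$

The convexity and continuity constants are any $K,L>0$ such that

$$K\|z-w\|^2\le(G(z)-G(w),z-w)\le L\|z-w\|^2,\qquad z,w\in\mathbf W.\tag{2.3}$$

They enter our theorem only for comparison with (1.1). Our scaling doubles the constants $K,L,C_2$ of [5] and leaves $C$ unchanged.

### 2.1. Space decomposition

Let $X=V_1+\dots+V_J$. Denote by $P_i$ the $\langle\cdot,\cdot\rangle$-orthogonal projection onto $V_i$, and put $\Pi=(I-P_J)\cdots(I-P_1)$. The two hypotheses of [5] are as follows.

**Condition A.** Each $v\in X$ is a sum of vectors $v_i\in V_i$ with $\sum_i\|v_i\|^2\le C_1^2\|v\|^2$.

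**Condition B.** If $e_j\in V_j$, $v_i\in V_i$, and $w_{ij},\,w_{ij}+e_j\in\mathbf W$, then

$$\sum_{i,j=1}^J\big|(G(w_{ij}+e_j)-G(w_{ij}),v_i)\big|\le C_2\Big(\sum_j\|e_j\|^2\Big)^{1/2}\Big(\sum_i\|v_i\|^2\Big)^{1/2}.$$

The absolute values are not printed in [5]. They are implicit there, since the condition is verified term by term and applied to a part of the sum.

The main example is the hierarchical *hat basis*, for $N=2^J$. Here $V_i$ is spanned by the hats of height one and half-width $\ell_i=N2^{-i}$ centered at the odd multiples of $\ell_i$. These $k$ hats are mutually orthogonal, because a hat is affine on the support of any finer one and hats of one level do not overlap. Hence $C_1=1$ and $\Pi=0$. A hat of level $i$ has squared norm $2/\ell_i$, so

$$\|y\|_\infty\le\gamma_i\|y\|\quad(y\in V_i),\qquad \gamma_i=\sqrt{\ell_i/2},\qquad \sum_i\gamma_i\le2\sqrt N.\tag{2.4}$$

### 2.2. Description of the algorithm

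**ALGORITHM 2.1.** *Given $z^{(n-1)}$, set $w^0=z^{(n-1)}$. For $i=1,\dots,J$, find $w^i\in w^{i-1}+V_i$ such that*

$$(G(w^i),v)=0\quad\text{for all }v\in V_i,\tag{2.5}$$

*taking a solution nearest to $w^{i-1}$ if there are several. Set $z^{(n)}=w^J$.*

Equations (2.5) are the level equations used in [5, §3.3]. For the hat basis, the equation of one hat involves only the values on its closed support, where the other hats of that level vanish. One Gauss–Seidel sweep therefore solves (2.5), and further sweeps change nothing.

Given a zero $z^*$ of $G$, we define the energy error by

$$d(z)=\int_0^1\big(G(z^*+t(z-z^*)),\,z-z^*\big)\,dt,\qquad d_n=d(z^{(n)}).$$

Whenever $G=F'$ for a convex functional $F$, step (2.5) minimizes $F$ and $d(z)=F(z)-F(z^*)$. These definitions thus agree with those of [5] whenever the derivative formula used there is valid.

## 3. The uniform convergence theory

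### 3.1. Technical lemmas

The first lemma contains all that we need to know about the density.

**LEMMA 3.1.** *There is a constant $M$, depending only on $g$, such that for $|\epsilon|\le1/M$ the map $G$ has a zero $z^*\in\mathbf W$ with all gaps in $(0,2/N]$. The map $S:X\to X$ defined by $(G(z^*+x),y)=\langle x-S(x),y\rangle$ satisfies*

$$|\langle S(x),y\rangle|\le M|\epsilon|\,\big(N^{-1/2}+\|x\|\big)\,\|x\|\,\|y\|_\infty,\qquad x,y\in X.\tag{3.1}$$

*Proof.* Integration by parts gives

$$q(c,h)=\epsilon h^2p(c,h),\qquad p(c,h)=\frac{\int_{-1/2}^{1/2}(\frac14-t^2)\,g'(c+th)\,dt}{2\int_{-1/2}^{1/2}\rho(c+th)\,dt}.$$

Choose $\beta>\sup|g|$, depending only on $g$, such that $|p|$, $|\partial_cp|$ and $|\partial_hp|$ are at most $\beta$ whenever $|\epsilon|\sup|g|\le\frac12$. Put $M=20\beta$.

The continuous map $T$ sends $\mathbf W$ into itself, so it has a fixed point $z^*$ by Brouwer's theorem. The gaps $a_m=z_m^*-z_{m-1}^*$ satisfy $a_m-a_{m+1}=4q_m(z^*)$. The cell lengths of $z^*$ satisfy $h_m\le\max a$ and $\sum h_m\le1$. Therefore

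$$\max a-\min a\le4\beta|\epsilon|\sum_m h_m^2\le\tfrac12\max a .$$

Thus $0<\max a\le2\min a\le2/N$, and $\sum h_m^2\le2/N$.

Adding $x$ to $z^*$ changes $c_m$ and $h_m$ by at most $\|x\|_\infty$ each. The changes $\eta_m=(x_{m+1}-x_{m-1})/2$ of the lengths also satisfy $\sum\eta_m^2\le\|x\|^2$. By the Cauchy–Schwarz inequality and (2.1),

$$\sum_m|q_m(z^*+x)-q_m(z^*)|\le\beta|\epsilon|\sum_m\big(\eta_m^2+2h_m|\eta_m|+2h_m^2\|x\|_\infty\big)\le\beta|\epsilon|\big(\|x\|+5N^{-1/2}\big)\|x\|.$$

By (2.2), $\langle S(x),y\rangle=4\sum_m(q_m(z^*+x)-q_m(z^*))y_m$, and (3.1) follows. □

The second lemma compares one cycle with $\Pi$. We write $x^i=w^i-z^*$.

**LEMMA 3.2.** *Suppose that $\|P_iS(x)\|\le\theta_i\|x\|$ whenever $\|x\|\le6\|x^0\|$, where $\theta_i\ge0$ and $\sum_i\theta_i\le\delta\le\frac12$. Then the cycle is well defined and $\|x^J-\Pi x^0\|\le2\delta\|x^0\|$.*

*Proof.* Step (2.5) asks for a solution $x^i$ of

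$$x=(I-P_i)x^{i-1}+P_iS(x).\tag{3.2}$$

Put $b_i=\|x^0\|/\prod_{j\le i}(1-\theta_j)\le2\|x^0\|$, and assume inductively that $\|x^{i-1}\|\le b_{i-1}$. The right side of (3.2) maps the ball of radius $b_i$ into itself, so that ball contains a solution by Brouwer's theorem. A solution $x^i$ nearest to $x^{i-1}$ then has norm at most $3b_i\le6\|x^0\|$. Hence (3.2) gives $\|x^i\|\le b_{i-1}+\theta_i\|x^i\|$, that is, $\|x^i\|\le b_i$.

Projections do not increase norms, so iterating (3.2) yields $\|x^J-\Pi x^0\|\le\sum_i\theta_i\|x^i\|\le2\delta\|x^0\|$. □

### 3.2. Uniform convergence theorem

**THEOREM 3.3.** *Let $\rho=1+\epsilon g$ with $g\in C^2[0,1]$, and assume Conditions A and B. There is $c_0>0$, depending only on $g,C_1,C_2$, such that the following holds if $|\epsilon|J\sqrt N\le c_0$. The map $G$ has exactly one zero $z^*$ in $\mathbf W$. From every $z^{(0)}\in\mathbf W$, Algorithm 2.1 is well defined and converges to $z^*$, with*

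$$0\le d_n\le r_*\,d_{n-1},\qquad r_*=1-\frac1{C_1^2C_2^2+\frac12}.$$

*Moreover, $r_*\le r$, so that (1.1) holds, for any $K,L$ satisfying (2.3).*

For geometrically refined meshes $J=O(\log k)$, so the hypothesis holds when $k|\epsilon|$ is small. For the hat basis the two lemmas alone give a stronger conclusion.

**COROLLARY 3.4.** *Use the hat basis, and let $g\in C^2[0,1]$, $|\epsilon|\le1/M$ and $z^{(0)}\in\mathbf W$. If*

$$\omega=4M|\epsilon|\big(1+6\sqrt N\,\|z^{(0)}-z^*\|\big)<1,$$

*then $\|z^{(n)}-z^*\|\le\omega\|z^{(n-1)}-z^*\|$ for all $n\ge1$. One always has $\omega\le40M|\epsilon|\sqrt N$. If the initial gaps are at most $\Lambda/N$, then $\omega\le4M|\epsilon|(1+6\sqrt{\Lambda+2})$, so $\epsilon$ may be chosen independently of $k$.*

*Proof.* By (3.1) and (2.4), Lemma 3.2 applies to each cycle in turn with $\theta_i=M|\epsilon|(N^{-1/2}+6\|z^{(0)}-z^*\|)\gamma_i$ and $\delta=\omega/2$. Since $\Pi=0$, this gives the contraction. The bounds on $\omega$ follow from (2.1) and from $\|z^{(0)}-z^*\|^2\le(\Lambda+2)/N$, respectively. □

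### 3.3. Proof of Theorem 3.3

Let $\delta\in(0,\frac12]$ be a number to be fixed below in terms of $C_1,C_2$. Put $c_0=\delta/(5M)$ and $\theta=5M|\epsilon|\sqrt N$, so that $J\theta\le\delta$. Lemma 3.1 and (2.1) give

$$\|S(x)\|\le\theta\|x\|\qquad\text{for }\|x\|\le9.\tag{3.3}$$

In this ball $x=S(x)$ forces $x=0$, so $z^*$ is the only zero of $G$ in $\mathbf W$.

*The linear cycle.* The gaps of $z^*$ are positive, so Condition B applies with $w_{ij}=z^*$ and all small $e_j$. By (3.3), each of its terms differs from $|\langle e_j,v_i\rangle|$ by at most $\theta\|e_j\|\|v_i\|$. Hence

$$\sum_{i,j}|\langle e_j,v_i\rangle|\le(C_2+\delta)\Big(\sum_j\|e_j\|^2\Big)^{1/2}\Big(\sum_i\|v_i\|^2\Big)^{1/2},$$

and by homogeneity this holds for all $e_j\in V_j$.

Given $y^0\in X$, set $y^i=(I-P_i)y^{i-1}$ and $e_i=y^{i-1}-y^i\in V_i$. Pythagoras' theorem gives $\sum_i\|e_i\|^2=\|y^0\|^2-\|\Pi y^0\|^2$. Write $y^0=\sum_iv_i$ as in Condition A. Since $y^i\perp V_i$,

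$$\|y^0\|^2=\sum_i\langle y^0-y^i,v_i\rangle=\sum_{j\le i}\langle e_j,v_i\rangle\le C_1(C_2+\delta)\big(\|y^0\|^2-\|\Pi y^0\|^2\big)^{1/2}\|y^0\|.$$

Therefore

$$\|\Pi\|^2\le\lambda^2:=1-C_1^{-2}(C_2+\delta)^{-2}.$$

If $C_1C_2<1$, a small $\delta$ makes this impossible and there is nothing to prove. We may thus assume $\kappa:=C_1^2C_2^2\ge1$. As $\delta\to0$ we have $\lambda^2\to1-1/\kappa<r_*$. Fix $\delta\le1/(4\kappa)$ so that

$$\frac{1+\delta}{1-\delta}\,(\lambda+2\delta)^2\le r_*.\tag{3.4}$$

*The nonlinear cycle.* If $\|x^0\|\le\sqrt2$, then $6\|x^0\|<9$, and Lemma 3.2 with $\theta_i=\theta$ gives

$$\|x^J\|\le(\lambda+2\delta)\|x^0\|.$$

Since $\lambda+2\delta<1$, this applies to every cycle, by (2.1) and induction. It proves convergence. For $\|x\|\le9$ we also have, by (3.3),

$$\big|2d(z^*+x)-\|x\|^2\big|=2\Big|\int_0^1\langle S(tx),x\rangle\,dt\Big|\le\delta\|x\|^2 .$$

Together with (3.4), this yields $0\le d_n\le r_*d_{n-1}$.

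Finally, (2.3) with $w=z^*$ and (3.3) give $K\le1+\delta$. As $L\ge K$, we get $C\ge\kappa(1+\delta)^{-2}\ge\kappa-\frac12$, which is equivalent to $r\ge r_*$. □

*Remark 3.5 (further corrections).* An exact coarse solve or post-smoothing appends further steps (2.5) to the cycle. The extra projections cannot increase $\|\Pi\|$. The theorem therefore holds with $J$, in the smallness condition, replaced by the total number of steps.

*Remark 3.6 (the hypotheses can be met).* For $z,w\in\mathbf W$, the formula $q=\epsilon h^2p$ gives $|q_m(z)-q_m(w)|\le\beta|\epsilon|(h_m(z)+3h_m(w))\|z-w\|_\infty$. Summing over $m$,

$$|(G(z)-G(w),y)-\langle z-w,y\rangle|\le M|\epsilon|\,\|z-w\|_\infty\|y\|_\infty .$$

So (2.3) holds with $K,L=1\mp M|\epsilon|N/4$ when $M|\epsilon|N<4$. By (2.4), the hat basis satisfies Condition B with $C_2=1+M|\epsilon|N/2$. Neither fact was needed above.

*Remark 3.7 (less regular densities).* If $g$ is only Lipschitz, write $q=\epsilon h\mu(c,h)$. Then $\mu$ is Lipschitz, with a constant that we again call $\beta$, and $\mu(c,0)=0$. The gap estimate in Lemma 3.1 is unchanged, and the last summand $2h_m^2\|x\|_\infty$ becomes $2h_m\|x\|_\infty$. Thus (3.1) holds with $N^{1/2}$ in place of $N^{-1/2}$. The same proofs give Theorem 3.3 for $|\epsilon|JN\le c_0$, and contraction by the factor $40M|\epsilon|N$ for the hat basis whenever this is less than one.

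## 4. The minimization form and two examples

When an energy is available, inequality (1.1) has an equally direct proof. It is a variant of [3, Theorems 3.5 and 3.7] in which the old error is decomposed instead of the new one.

**PROPOSITION 4.1.** *Let $F$ be continuously differentiable with $F'(z^*)=0$, and let $w^i$ minimize $F$ over $w^{i-1}+V_i$. Assume Condition A. Assume that $F'$, in place of $G$, satisfies (2.3) and Condition B on a convex set containing $z^*,w^0,\dots,w^J$. Then*

$$F(w^J)-F(z^*)\le\Big(1-\frac{K^2}{C_1^2C_2^2}\Big)\big(F(w^0)-F(z^*)\big)\le r\,\big(F(w^0)-F(z^*)\big).$$

*Proof.* Integrating (2.3) along a segment gives $F(w)-F(v)\ge(F'(v),w-v)+\frac K2\|w-v\|^2$. Put $E^2=\sum_i\|w^i-w^{i-1}\|^2$ and $t=\|w^0-z^*\|$. Since $F'(w^i)$ annihilates $V_i$, we have $F(w^0)-F(w^J)\ge\frac K2E^2$. Writing $w^0-z^*=\sum_iv_i$ as in Condition A,

$$(F'(w^0),w^0-z^*)=-\sum_{j\le i}(F'(w^j)-F'(w^{j-1}),v_i)\le C_1C_2Et.$$

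Consequently,

$$F(w^0)-F(z^*)\le C_1C_2Et-\tfrac K2t^2\le\frac{C_1^2C_2^2}{2K}E^2\le\frac{C_1^2C_2^2}{K^2}\big(F(w^0)-F(w^J)\big).$$

This is the first inequality. The second follows from $C\ge C_1^2C_2^2/K^2$. □

For the functional printed in [5], the best constant $K$ is of order $k^{-2}$ when $\rho=1$, so this bound is not uniform. The algorithm itself is not uniform either.

*Example 4.2 (minimizing the Euclidean residual).* Take $\rho=1$, the hat basis with $J\ge2$, and $F=\frac12|G|^2=2|R\nabla\mathcal H|^2$. Then $z_m^*=m/N$ and $G(z^*+x)=Dx$, where $D=\operatorname{tridiag}(-1,2,-1)$. Condition A holds with $C_1=1$. For a hat $\psi$ of level $i$, the vector $D\psi$ has at most three nonzero entries and $|D\psi|^2\le6/\ell_i^2$. Each index occurs for at most two hats of that level, so $|De|^2\le6\|e\|^2/\ell_i$ on $V_i$. Hence $F'$ satisfies Condition B with $C_2=12$.

Suppose a cycle minimizes $F$ along each hat at most $\nu$ times, in any order. Start with $G(z^{(0)})=\tau\mathbf 1$, where $\mathbf 1=(1,\dots,1)$ and $\tau>0$ is small enough that $z^{(0)}\in\mathbf W$. Minimization along $\psi$ replaces the residual by its Euclidean projection onto $(D\psi)^\perp$. Since $(\mathbf 1,D\psi)=\psi_1+\psi_k$, this projection fixes $\mathbf 1$ unless $\psi$ is the first or last hat of its level. In those cases it moves $\mathbf 1$ by at most $\sqrt3<2$. Projections are nonexpansive, so $|G(z^{(n)})-\tau\mathbf 1|\le4n\nu J\tau$. Thus

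$$\Big(\frac{F(z^{(n)})}{F(z^{(0)})}\Big)^{1/2}\ge1-\frac{4n\nu\log_2(k+1)}{\sqrt k}.$$

For fixed $n$ and $\nu$ the right side tends to one as $k\to\infty$. No contraction factor below one is valid for all $k$.

Nor can one simply substitute another functional whose derivative is $G$.

*Example 4.3 ($G$ need not be a gradient).* Let $\rho$ be strictly increasing, for instance $\rho(y)=1+\epsilon y$ with $\epsilon>0$. Let $k\ge2$, let $z\in\mathbf W$ have positive gaps, and let $[a,s]$ and $[s,b]$ be the cells of $z_m$ and $z_{m+1}$. Then

$$\frac{\partial T_m}{\partial z_{m+1}}=\frac{\rho(s)\int_a^s(s-y)\rho(y)\,dy}{2\big(\int_a^s\rho\big)^2}>\frac14,$$

because $\big(\int_a^s\rho\big)^2=2\int_a^s\rho(y)\int_y^s\rho(t)\,dt\,dy<2\rho(s)\int_a^s(s-y)\rho(y)\,dy$. The same computation on $[s,b]$, where $\rho>\rho(s)$, gives $\partial T_{m+1}/\partial z_m<\frac14$. The Jacobian of $G$ is therefore not symmetric at $z$.

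## 5. Conclusion

For smooth densities with $|\epsilon|J\sqrt k$ small, uniform convergence of the one-dimensional scheme under Conditions A and B follows from a centroid estimate and a comparison with orthogonal projections. The scheme must be defined by the preconditioned gradient equations (2.5), since minimizing the Euclidean residual is not uniform. For the hat basis and initial gaps of size $O(1/k)$, the admissible $\epsilon$ is independent of $k$. We make no claim about higher dimensions, or about arbitrary initial configurations when $\epsilon$ is independent of $k$.
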